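# A Leave-one-out Proof of the Error Bounds for Low-rank Composition Matrix Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Bacterial compositions can be estimated jointly from sparse read counts by maximizing a multinomial likelihood with a nuclear norm penalty. Cao, Zhang & Li (2020) proved that this estimator is nearly minimax in Frobenius norm and in Kullback-Leibler divergence. This paper gives a short proof of their upper bound, with the same estimator, tuning parameter and assumptions. The proof rests on the observation that adding a read to a cell cannot lower the fitted value of that cell. Together with exchangeability, this gives a recursion in the number of reads for the probability of a large error. The only concentration result needed is the matrix Bernstein inequality, applied to the score. Restricted strong convexity, peeling, symmetrization, contraction and concentration of empirical processes are all avoided. One argument covers every admissible sequencing depth, and the dependence on the entrywise bounds improves.

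*Some key words:* Exchangeability; Leave-one-out; Microbiome; Nuclear norm penalty; Poisson-multinomial distribution.

## 1. Introduction

A microbiome study typically produces a table of read counts, with a row for each individual and a column for each bacterial taxon. When sequencing is shallow, many cells are empty even though the taxa are present, and normalizing each row separately gives poor estimates of composition. Cao et al. (2020) proposed pooling the rows through a nuclear norm penalized likelihood. Their main theorem states that an $n\times p$ composition matrix of rank $r$ is recovered from $N$ reads with normalized error of order $(n+p)r\log(n+p)/N$. They also showed that this rate is optimal apart from the logarithm.

The difficulty in the upper bound is that the log-likelihood has no curvature in an empty cell. Following Negahban & Wainwright (2012), Cao et al. (2020) confine the error to a cone, and compare the empirical and population divergences uniformly over that cone. The comparison uses peeling, a concentration inequality for suprema, symmetrization, the contraction principle and a bound on a Rademacher random matrix. It leaves a remainder that is too large for deep sequencing, so a second argument is supplied for that regime.

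Later work has modified this scheme in several ways. Zhu et al. (2022) adapted it to Markov chains, again using a separate argument to remove the remainder. Liu & Weng (2024) removed the analogous remainder in matrix completion by a finer peeling. Alquier et al. (2019) and Chinot et al. (2020) developed a general theory for convex Lipschitz losses, for which convexity can take the place of peeling, as in van de Geer (2008). However, all these approaches still require uniform control of a nonlinear empirical process. McRae & Davenport (2019) gave short proofs for Poisson and multinomial counts that need only an operator norm bound, but their estimators are of least squares or Dantzig type, and their argument does not cover the penalized likelihood.

This paper shows that an operator norm bound on the score is the only concentration estimate needed for the penalized likelihood as well. We compare fits based on $m-1$ and $m$ reads. Such comparisons are familiar from algorithmic stability (Bousquet & Elisseeff, 2002; Koren & Levy, 2015; Mourtada & Gaïffas, 2022), and Bigot & Deledalle (2020) used the underlying exchangeability identity to estimate the risk of low-rank multinomial estimators. Stability arguments usually bound how far a fit moves when an observation is added. Here only the direction of the move is used. To our knowledge, the resulting recursion has not appeared before.

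## 2. The Poisson-multinomial model as a sequence of reads

For a matrix $A$, let $A_i$ be its $i$th row and $\sigma_1(A)\ge\sigma_2(A)\ge\cdots$ its singular values, padded with zeros. The operator, Frobenius and nuclear norms are $\|A\|_2$, $\|A\|_F$ and $\|A\|_*$, and $\langle A,B\rangle=\operatorname{tr}(A^\top B)$. We write $x_+=x\vee0$ and $d=n+p$. For matrices whose rows are positive probability vectors, put
$$
\mathrm D(X^*,X)=\sum_{i=1}^n \mathrm D_{KL}(X_i^*,X_i),\qquad \mathrm D_{KL}(X_i^*,X_i)=\sum_{j=1}^pX^*_{ij}\log(X^*_{ij}/X_{ij}).
$$

Let $X^*\in\mathbb R^{n\times p}$ be the unknown composition matrix. Independently for each individual $i$, a total $N_i\sim\mathrm{Pois}(\nu_i)$ is drawn, followed by counts $W_i\sim\mathrm{Mult}(N_i,X_i^*)$. Set $R_i=\nu_i/\sum_l\nu_l$.

All probabilities below are conditional on $N=\sum_iN_i$. The table $W$ is then distributed as the table of counts of $N$ independent reads $(i_k,j_k)$, each falling in cell $(i,j)$ with probability $R_iX^*_{ij}$. For the proof we extend this sequence by $N$ further independent reads with the same law. With $e_i$ denoting a standard basis vector, define
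$$
Z_k=e_{i_k}e_{j_k}^\top/X^*_{i_kj_k},\qquad S_m=\sum_{k=1}^m(Z_k-R1_p^\top)\qquad(1\le k,m\le 2N).
$$
Since $E(Z_k)=R1_p^\top$, the matrix $S_m$ is the centred score of the first $m$ reads.

## 3. Regularized Estimation of the Composition Matrix

For $0<\alpha_X\le\beta_X$, let
$$
\mathcal S=\{X\in\mathbb R^{n\times p}: X1_p=1_n,\ \alpha_X/p\le X_{ij}\le\beta_X/p\text{ for all }i,j\}.
$$
The estimator of Cao et al. (2020) is any solution of
$$
\widehat X\in\mathop{\arg\min}_{X\in\mathcal S}\Big\{-\frac1N\sum_{i,j}W_{ij}\log X_{ij}+\lambda\|X\|_*\Big\},\tag{1}
$$
where
$$
\lambda=\delta\left\{\frac{\beta_R}{\alpha_X^2}\,\frac{p(n\vee p)\log d}{nN}\right\}^{1/2},\qquad \delta\ge7.\tag{2}
$$
Their assumptions, with $\alpha_R>0$, are
$$
X^*\in\mathcal S,\qquad \alpha_R/n\le R_i\le\beta_R/n\quad(1\le i\le n),\qquad N\ge d\log d.\tag{3}
$$
These force $\alpha_X\le1\le\beta_X$ and $\alpha_R\le1\le\beta_R$.

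## 4. Theoretical Properties

### 4.1. Error bounds for a low-rank matrix

The following is Theorem 1 of Cao et al. (2020), with explicit constants.

**Theorem 1.** *Assume (2) and (3), and let $\operatorname{rank}(X^*)\le r$. With probability at least $1-2/(n+p)$, the estimator (1) satisfies*
$$
\frac pn\|\widehat X-X^*\|_F^2\le 3136\,\delta^2\,\frac{\beta_X^2\beta_R}{\alpha_R^2\alpha_X^2}\,\frac{(n\vee p)r\log(n+p)}{N},
$$
$$
\frac1n\mathrm D(X^*,\widehat X)\le 1568\,\delta^2\,\frac{\beta_X^2\beta_R}{\alpha_R^2\alpha_X^3}\,\frac{(n\vee p)r\log(n+p)}{N}.
$$

*Remark 1.* The original statement has probability $1-3/(n+p)$, and $n+p$ in place of $n\vee p$. Its Frobenius and Kullback-Leibler constants are
$$
C_1=C\frac{\beta_X^4(\beta_X\vee\beta_R)}{\alpha_R^2\alpha_X^4},\qquad
C_2=\begin{cases}C\beta_X^2(\beta_X\vee\beta_R)/(\alpha_R^2\alpha_X^3),&N<6d^2\log d/(\alpha_X\alpha_R),\\[2pt] C\beta_X^5\beta_R/(\alpha_R^2\alpha_X^6),&\text{otherwise},\end{cases}
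$$
where the fixed constant $\delta$ is absorbed in $C$. As $\alpha_X\le1\le\beta_X$, Theorem 1 implies that statement in both regimes.

The main idea of the proof is to let the penalized likelihood of $m$ reads choose between the truth and a set of alternatives at a fixed distance from it. Let $a_m$ be the probability that an alternative is chosen. By convexity, $a_N$ bounds the probability that $\widehat X$ is far from $X^*$. Adding one read shows that $a_{m-1}\le a_m/2$ up to a small error, for $N<m\le2N$. Since $a_{2N}\le1$, it follows that $a_N$ is small.

Two published results are used without proof: the singular value inequality of Mirsky (1960) and the matrix Bernstein inequality (Tropp, 2012). Both are stated in the Appendix. The original proof also applies the latter to the score, in addition to the tools listed in Section 1.

### 4.2. Error bounds for an approximately low-rank matrix

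The same argument recovers Theorem 3 of Cao et al. (2020).

**Theorem 2.** *Assume (2) and (3), and let $\sum_i\sigma_i(X^*)^q\le\rho_q$ for some $0\le q\le1$, where $0^0=0$. Put $s=\rho_q(p/n)^{q/2}$, and suppose that $N\le c\,s\,d^{2+q/2}\log d$ for a constant $c\ge1$. Then*
$$
\frac{2\alpha_X}{n}E\{\mathrm D(X^*,\widehat X)\}\le\frac pnE\big(\|\widehat X-X^*\|_F^2\big)\le C s\left(\frac{d\log d}{N}\right)^{1-q/2},
$$
*where $C$ depends only on $c,\delta,\alpha_X,\beta_X,\alpha_R$ and $\beta_R$.*

## Appendix: Proofs

### A.1. Proofs of Theorems 1 and 2

Both theorems follow from a single bound. A reader interested only in Theorem 1 may take $T=0$ throughout.

**Theorem A1.** *Assume (2) and (3). Fix an integer $r\ge1$, and put*
$$
T=\sum_{i>r}\sigma_i(X^*),\qquad \theta=\frac{8\beta_Xn\lambda}{\alpha_Rp}.
$$
*With probability at least $1-2/d$,*
$$
\|\widehat X-X^*\|_F^2\le49(\theta^2r+2\theta T).\tag{A.1}
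$$

*Proof.* We use two standard estimates, proved in Sections A.2 and A.3.

**Lemma A1.** *For $X\in\mathcal S$, $1\le i\le n$ and $H\in\mathbb R^{n\times p}$,*
$$
\frac{p}{2\beta_X}\|X_i-X_i^*\|_2^2\le \mathrm D_{KL}(X_i^*,X_i)\le\frac p{2\alpha_X}\|X_i-X^*_i\|_2^2,\tag{A.2}
$$
$$
\|X^*+H\|_*-\|X^*\|_*\ge\|H\|_*-2(r^{1/2}\|H\|_F+T).\tag{A.3}
$$

**Lemma A2.** *For $m\le2N$, we have $E\{(\tfrac76\|S_m\|_2-N\lambda)_+\}\le N\lambda/d^2$.*

Let $\kappa=\alpha_Rp/(2\beta_Xn)=4\lambda/\theta$, and let $\eta$ be the positive root of
$$
\eta^2=\theta(r^{1/2}\eta+T).
$$
Then $\eta\ge\theta$. Also $\eta^2\le\theta^2r+2\theta T$, because $2\theta r^{1/2}\eta\le\theta^2r+\eta^2$. It therefore suffices to show that $\mathrm{pr}(\|\widehat X-X^*\|_F\ge7\eta)\le2/d$.

*Step 1: reduction to a choice between the truth and a sphere.* For $H\in\mathcal S-X^*$ and $N\le m\le2N$, define the penalized log-likelihood ratio
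$$
F_m(H)=\sum_{k=1}^m\log(1+\langle Z_k,H\rangle)-N\lambda(\|X^*+H\|_*-\|X^*\|_*).
$$
The weight of the penalty is $N\lambda$ for every $m$. Each $F_m$ is continuous and concave, with $F_m(0)=0$, and (1) gives $F_N(\widehat X-X^*)\ge0$.

Consider the compact set
$$
\mathcal H=\big\{H: X^*+7H\in\mathcal S,\ \|H\|_F\in\{0,\eta\}\big\},
$$
which contains $0$. Every $H\in\mathcal H$ satisfies
$$
X^*+H\in\mathcal S,\qquad \langle R1_p^\top,H\rangle=0,\qquad\langle Z_k,H\rangle\ge-1/7.\tag{A.4}
$$
These follow respectively from the convexity of $\mathcal S$, from $H1_p=0$, and from the positivity of the entries of $X^*+7H$.

Let $H_m$ maximize $F_m$ over $\mathcal H$. The function $F_m$ depends only on the count table of the first $m$ reads. We fix one maximizer for each of the finitely many tables, taking a nonzero one whenever possible. Thus $H_m$ is a symmetric function of those reads. Put $a_m=\mathrm{pr}(H_m\ne0)$.

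Suppose that $\|\widehat X-X^*\|_F\ge7\eta$, and let $H=\eta(\widehat X-X^*)/\|\widehat X-X^*\|_F$. Then $H\in\mathcal H$ by convexity of $\mathcal S$, and $F_N(H)\ge0$ by concavity of $F_N$. Hence $H_N\neq0$, and so
$$
\mathrm{pr}(\|\widehat X-X^*\|_F\ge7\eta)\le a_N.\tag{A.5}
$$

*Step 2: adding one read.* Let $N<m\le2N$. The optimality of $H_m$ and $H_{m-1}$ gives
$$
F_m(H_m)-F_{m-1}(H_m)\ge F_m(H_{m-1})-F_{m-1}(H_{m-1}).
$$
Since $F_m(H)-F_{m-1}(H)=\log(1+\langle Z_m,H\rangle)$, this says that
$$
\langle Z_m,H_m\rangle\ge\langle Z_m,H_{m-1}\rangle.\tag{A.6}
$$

The function $\psi(u)=\tfrac76u-\log(1+u)$ is increasing on $[-1/7,\infty)$. For a fixed $H\in\mathcal H$, (A.4) and (A.2) give
$$
E\,\psi(\langle Z_m,H\rangle)=\sum_{i=1}^nR_i\mathrm D_{KL}\{X_i^*,(X^*+H)_i\}\ge\kappa\|H\|_F^2.
$$
We now use, in turn, the independence of $Z_m$ and $H_{m-1}$, inequality (A.6), and the symmetry of $H_m$ in the first $m$ reads:
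$$
N\kappa\eta^2a_{m-1}\le mE\,\psi(\langle Z_m,H_{m-1}\rangle)\le mE\,\psi(\langle Z_m,H_m\rangle)=E\sum_{k=1}^m\psi(\langle Z_k,H_m\rangle).\tag{A.7}
$$

*Step 3: the recursion.* The last sum in (A.7) vanishes when $H_m=0$. When $H_m\ne0$, we have
$$
\begin{aligned}
\sum_{k=1}^m\psi(\langle Z_k,H_m\rangle)
&\le\tfrac76\langle S_m,H_m\rangle-N\lambda(\|X^*+H_m\|_*-\|X^*\|_*)\\
&\le(\tfrac76\|S_m\|_2-N\lambda)\|H_m\|_*+2N\lambda(r^{1/2}\eta+T)\\
&\le d^{1/2}\eta\,(\tfrac76\|S_m\|_2-N\lambda)_++\tfrac12N\kappa\eta^2.
\end{aligned}
$$
The first line uses $F_m(H_m)\ge0$ and (A.4). The second uses (A.3) and the duality of the operator and nuclear norms. The third uses $\|H_m\|_*\le d^{1/2}\eta$ and the definitions of $\eta$ and $\kappa$.

Substitute this into (A.7), apply Lemma A2, and divide by $N\kappa\eta^2$. As $\lambda/(\kappa\eta)=\theta/(4\eta)\le1/4$, we obtain
$$
a_{m-1}\le\tfrac12a_m+\tfrac14d^{-3/2}\qquad(N<m\le2N).
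$$
Iterating from $a_{2N}\le1$ gives
$$
a_N\le2^{-N}+\tfrac12d^{-3/2}\le2/d,
$$
where the last inequality uses $N\ge2\log d$. Together with (A.5), this proves the theorem. $\square$

*Remark A1.* Several devices above are classical. Step 1 combines localization by convexity (van de Geer, 2008) with mixing a candidate with the truth to keep the likelihood ratio away from zero (van de Geer, 2000). Inequality (A.6) is the simplest case of monotone comparative statics (Topkis, 1978). Step 2 takes over the role of symmetrization and of the contraction principle, whose proof also compares maximizers one observation at a time (Ledoux & Talagrand, 1991, Theorem 4.12).

*Proof of Theorem 1.* Here $T=0$, and (2) gives
$$
\frac pn\theta^2=64\,\delta^2\frac{\beta_X^2\beta_R}{\alpha_R^2\alpha_X^2}\,\frac{(n\vee p)\log d}{N}.\tag{A.8}
$$
The Frobenius bound is therefore (A.1). The Kullback-Leibler bound follows on the same event, since summing (A.2) over the rows gives
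$$
2\alpha_X\mathrm D(X^*,\widehat X)\le p\|\widehat X-X^*\|_F^2.\tag{A.9}
$$
$\square$

*Proof of Theorem 2.* The first inequality is (A.9). For the second, $X^*1_p=1_n$ implies $\sigma_1(X^*)\ge(n/p)^{1/2}$. Thus $s\ge1$, and we always have
$$
\|\widehat X-X^*\|_F^2\le\beta_X^2n/p\le\beta_X^2\sigma_1(X^*)^2.
$$
If $\sigma_1(X^*)\le\theta$, the right side is at most $\beta_X^2\rho_q\theta^{2-q}$. Otherwise, let $r\ge1$ be the number of singular values exceeding $\theta$. Then $r\le\rho_q\theta^{-q}$ and $T\le\rho_q\theta^{1-q}$, so the right side of (A.1) is at most $147\rho_q\theta^{2-q}$. In either case,
$$
\frac pnE\big(\|\widehat X-X^*\|_F^2\big)\le(147\vee\beta_X^2)\,s\,(p\theta^2/n)^{1-q/2}+2\beta_X^2/d.
$$
The first term has the required order by (A.8). So does the second, because the upper bound on $N$ gives
$$
s(d\log d/N)^{1-q/2}\ge c^{q/2-1}s^{q/2}d^{q^2/4-1}\ge(cd)^{-1}.\qquad\square
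$$

*Remark A2.* The supplement of Cao et al. (2020) contains an intermediate result similar to Theorem A1. In its Kullback-Leibler bound for small $N$, the coefficient of $T$ is better than that given by (A.1) and (A.9), by a factor of order at most $\beta_X/\alpha_X$. We do not recover that coefficient, which enters the statement of neither their Theorem 1 nor their Theorem 3.

### A.2. Proof of Lemma A1

For $x,y>0$, Taylor's formula gives $x\log(x/y)-x+y=(x-y)^2/(2\xi)$ for some $\xi$ between $x$ and $y$. Take $x=X_{ij}^*$ and $y=X_{ij}$, so that $\alpha_X/p\le\xi\le\beta_X/p$. On summing over $j$ the linear terms cancel, and (A.2) follows.

The inequality of Mirsky (1960) states that $\|A-B\|_*\ge\sum_i|\sigma_i(A)-\sigma_i(B)|$ for matrices of the same size. We apply it as in Oymak et al. (2011) and Zhang (2026, Lemma 19). With $A=X^*$ and $B=-H$,
$$
\begin{aligned}
\|X^*+H\|_*&\ge\sum_{i\le r}\{\sigma_i(X^*)-\sigma_i(H)\}+\sum_{i>r}\{\sigma_i(H)-\sigma_i(X^*)\}\\
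&=\|X^*\|_*-2T+\|H\|_*-2\sum_{i\le r}\sigma_i(H).
\end{aligned}
$$
The last sum is at most $r^{1/2}\|H\|_F$, which proves (A.3). $\square$

### A.3. Proof of Lemma A2

The matrix Bernstein inequality (Tropp, 2012, Theorem 1.6) concerns independent centred $n\times p$ matrices $Y_k$ with $\|Y_k\|_2\le L$. If $\sum_kE(Y_kY_k^\top)$ and $\sum_kE(Y_k^\top Y_k)$ both have operator norm at most $v$, then
$$
\mathrm{pr}\Big(\Big\|\sum_kY_k\Big\|_2\ge t\Big)\le d\exp\Big(-\frac{t^2/2}{v+Lt/3}\Big)\qquad(t\ge0).
$$

We apply it to $Y_k=Z_k-E(Z_k)$ for $k\le m$. Put $\ell=\log d$ and $\tau=N\lambda/7$. By (2), $N\ge n\ell$ and $\beta_R\ge1$,
$$
\tau^2\ge N\ell\,\frac{\beta_Rp(n\vee p)}{\alpha_X^2n}\ge\Big(\frac{p\ell}{\alpha_X}\Big)^2.\tag{A.10}
$$
Thus $\|Z_k\|_2\le p/\alpha_X\le\tau/\ell$, and we may take $L=2\tau/\ell$.

The matrices $E(Z_kZ_k^\top)$ and $E(Z_k^\top Z_k)$ are diagonal, with respective entries
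$$
\sum_j\frac{R_i}{X^*_{ij}}\le\frac{\beta_Rp^2}{\alpha_Xn},\qquad\sum_i\frac{R_i}{X^*_{ij}}\le\frac p{\alpha_X}.
$$
Both bounds are at most $\tau^2/(N\ell)$, by (A.10) and $\alpha_X\le1\le\beta_R$. Centring subtracts a positive semidefinite matrix from each second moment. Since $m\le2N$, we may therefore take $v=2\tau^2/\ell$.

For $x\ge6$ we have $4+4x/3\le2x$, and hence
$$
\mathrm{pr}(\|S_m\|_2\ge x\tau)\le d\exp\Big(-\frac{\ell x^2}{4+4x/3}\Big)\le d^{1-x/2}.
$$
Integrating this tail and using $3\ell\ge3\log2>1$, we conclude that
$$
E\{(\tfrac76\|S_m\|_2-N\lambda)_+\}=\tfrac76E\{(\|S_m\|_2-6\tau)_+\}\le\frac{7\tau}6\int_6^\infty d^{1-x/2}\,\mathrm dx=\frac{N\lambda}{3\ell d^2}\le\frac{N\lambda}{d^2}.\qquad\square
$$
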